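\documentclass[a4paper,11pt]{article}
\usepackage[margin=25mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ang}[1]{\langle#1\rangle}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
\newtheorem{dfn}{Definition}
\newtheorem{asm}{Assumption}
\newtheorem{rmk}{Remark}

\title{Generalized eigenvalue problems are more expressive than\\ semidefinite programs, even for convex functions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study nonconvex semidefinite programs (SDPs) whose constraints become linear matrix inequalities when the scalar objective variable is fixed. We construct a convex semialgebraic function, on an unbounded domain in $\R^{21}$, that is the value function of a generalized eigenvalue problem with a $2\times2$ pencil. No strictly increasing transform of it is the value function of a linear or linear-fractional SDP. A second convex function has a formulation in which every Karush--Kuhn--Tucker (KKT) point is globally optimal, but none that is monotone and polynomial in the objective variable. On compact truncations, both results give unbounded gaps in size. Finally, for a coercive, locally Lipschitz, semialgebraic quasiconvex function and all but countably many levels above its minimum, we show that a generalized eigenvalue formulation exists near the level if and only if the sublevel set is a spectrahedral shadow.
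\end{abstract}

\noindent\textbf{Keywords:} semidefinite programming, generalized eigenvalue problem, pseudoconvex optimization, spectrahedral shadow\\
\textbf{MSC 2020:} 90C22, 90C26, 90C32, 14P10

\section{Introduction}

Nonconvex problems whose stationary points are globally optimal have been studied since the early days of fractional programming. Often the explanation is an equivalent convex problem. For example, the Charnes--Cooper transformation \cite{CC} turns the minimization of one linear ratio under linear matrix inequalities (LMIs) into a linear SDP. The matrix version of this problem, the generalized eigenvalue problem (GEVP), is instead solved by bisection or by dedicated algorithms \cite{BE,NN,NTTK}. Nishioka and Kanno \cite{NK} recently placed it in a class of nonconvex SDPs whose constraints are monotone in the objective variable, and proved that every KKT point in this class is globally optimal. They asked for broader classes with this property, and for a characterization of pseudoconvex problems through nonconvex SDP formulations.

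We approach these questions by asking what such formulations can express when auxiliary variables are allowed. They can of course express nonconvex functions, such as a ratio. The more telling question is whether they express \emph{convex} functions that linear SDP does not. A second question concerns monotonicity. Bisection only needs a conic representation of each sublevel set \cite{AB}. Can semidefinite representations of the sublevel sets always be reorganized into one monotone problem?

For linear SDP, expressive power has been studied in depth. Semidefinite representations correspond to sum-of-squares certificates \cite{Las09,GPT}. They exist under curvature conditions \cite{HN} and for all convex semialgebraic sets in the plane \cite{SchCurves}, but not in general \cite{SchShadows}. Further counterexamples are the copositive cones of order at least five \cite{BKT} and, according to a recent preprint, some hyperbolicity cones \cite{OAI}. The closest precedent we know is that the $5\times5$ copositive cone becomes representable once its diagonal is fixed \cite{DDGH}. That example fixes several variables, and addresses neither monotonicity nor rescaling of the objective. A factorization theorem for problems with one ratio is given in \cite{BPR}.

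Our results concern formulations that are affine in all variables except the objective variable $y$, and polynomial in $y$. We construct convex semialgebraic functions $f_\eps$ $(\eps>0)$ on an unbounded closed convex subset of $\R^{21}$, and prove the following.
\begin{itemize}
\item For small $\eps$, the function $f_\eps$ has a GEVP formulation with a $2\times2$ pencil and LMI side constraints (Theorem~\ref{thm_gevp}).
\item For every $\eps$, no strictly increasing transform of $f_\eps$ has a linear or linear-fractional SDP formulation (Theorem~\ref{thm_no}(a)). Thus $2\times2$ pencils are more expressive than $1\times1$ pencils, already for convex functions.
\item For every $\eps$, the function $f_\eps$ has a formulation in which every KKT point is globally optimal (Theorem~\ref{thm_kkt}). For large $\eps$, no strictly increasing transform of it has a monotone formulation (Theorem~\ref{thm_no}(b)). Thus monotonicity cannot always be gained by reformulation.
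\item Both separations give unbounded gaps in size when $f_\eps$ is restricted to large balls (Remark~\ref{rmk_compact}).
\item For a coercive, locally Lipschitz, semialgebraic quasiconvex function, a GEVP formulation exists near a level $y$ above the minimum if and only if the sublevel set at $y$ has a semidefinite representation, apart from countably many $y$ (Theorem~\ref{thm_char}). In particular, this applies to pseudoconvex functions of this kind.
\end{itemize}

Section~\ref{sec_prob} defines the formulations, and Section~\ref{sec_ex} constructs $f_\eps$. Sections~\ref{sec_yes} and~\ref{sec_no} contain the existence and nonexistence results. Section~\ref{sec_rel} treats pseudoconvex functions, and Section~\ref{sec_conc} lists open questions.

\subsection*{Notation and definitions}

\begin{itemize}
\item $\|\cdot\|$ is the Euclidean norm of a vector, of the entries of a matrix, or of the coefficients of a polynomial. On $\R^2$ we write $|\cdot|$.
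\item A \emph{(spectrahedral) shadow of size $r$} is a set $\{x\mid\exists u,\ B(x,u)\succeq0\}$, where $B$ is an affine map into the symmetric $r\times r$ matrices.
\item $\Sigma$ is the cone of sums of squares of bivariate polynomials of degree at most three. It is closed.
\end{itemize}
We freely use quantifier elimination, semialgebraic choice and cell decomposition \cite{vdD}.

\begin{dfn}[finitely SOS family]
A family of real functions on a set $X$ is \emph{finitely SOS} if there is a finite-dimensional space $W$ of functions on $X$ such that every member is a sum of squares of elements of $W$.
\end{dfn}

No regularity is required of the functions in $W$. The property is preserved by sums, products and finite unions of families. It can be checked separately on the parts of a finite partition of $X$.

\section{Problem setting}\label{sec_prob}

We study problems of the form
\begin{equation}\label{p}\tag{P}
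\underset{x,\,u,\,y}{\mathrm{minimize}}\ \ y\qquad
\mathrm{subject\ to}\ \ A(x,u,y)\succeq0,\ \ B(x,u)\succeq0,
\end{equation}
where $x\in\R^m$, $y\in\R$, and $u$ is a vector of auxiliary variables. The following assumption is in force throughout.

\begin{asm}
$A(\cdot,\cdot,y)$ and $B$ are affine, and $A$ is polynomial in $y$.
\end{asm}

The class in \cite{NK} allows nonlinear concave data, but the matrix $A$ in each application there satisfies this assumption. We call \eqref{p} a \emph{formulation} of its value function
\[
\varphi(x):=\inf\{y\mid\exists u,\ A(x,u,y)\succeq0,\ B(x,u)\succeq0\},\qquad\inf\emptyset:=+\infty .
\]
To minimize $\varphi$ under constraints on $x$, one appends these constraints to \eqref{p}. The \emph{size} of \eqref{p} is the maximum of the orders of $A$ and $B$ and the degree in $y$. After redundant variables are removed, the dimension of $u$ is bounded in terms of the size.

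\begin{dfn}[types of formulation]\
\begin{enumerate}
\item[(a)] \eqref{p} is \emph{monotone} if feasibility of $(x,u,y)$ implies feasibility of $(x,u,y')$ for all $y'\ge y$.
\item[(b)] \eqref{p} is a \emph{GEVP of order $n$} if $A=yM(x,u)-K(x,u)$ has order $n$ and $M(x,u)\succ0$ whenever $B(x,u)\succeq0$.
\end{enumerate}
\end{dfn}

Every GEVP satisfies Assumption~1 of \cite{NK}, so all its KKT points are globally optimal. That assumption in turn implies (a). GEVPs of order one are the linear-fractional SDPs, and those with $M=1$ are the linear SDPs.

We need two tools. The first is the known correspondence between shadows and certificates \cite{Las09,GPT,SchShadows}.

\begin{lem}\label{lem_sos}\
\begin{enumerate}
\item[(a)] Let $\cK$ be a nonempty shadow of size $r$. There are matrices $Q(x)$ and $R(\ell)$ of order $r+1$ such that $\ell(x)=\|R(\ell)Q(x)\|^2$ for all $x\in\cK$ and all affine $\ell$ that are nonnegative on $\cK$. In particular, these $\ell$ form a finitely SOS family on $\cK$.
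\item[(b)] If a family of affine functions is finitely SOS on $X\subseteq\R^N$, then all its members are nonnegative on some shadow containing $X$.
\end{enumerate}
\end{lem}
\begin{proof}
(a) Restrict $B$ to the affine hull of $\{B\succeq0\}$ and compress it to its range at a relative interior point. The resulting LMI is strictly feasible. By strong duality, $\ell(x)=\ang{Z,B(x,u)}+\gamma$ on this affine hull, with $Z\succeq0$ and $\gamma\ge0$. Choose a feasible $u$ for each $x$, and let $Q$ and $R$ be the square roots of $\mathrm{diag}(B(x,u),1)$ and $\mathrm{diag}(Z,\gamma)$.

(b) Consider the linear functionals $E$ on the span of $1$, the coordinate functions on $X$, and the products of two elements of $W$. The points $(E(x_1),\dots,E(x_N))$ with $E(1)=1$ and $E(w^2)\ge0$ for all $w\in W$ form the required shadow.
\end{proof}

A \emph{bounded kernel} on $X\times\Theta$ is a finite sum $G(x,\theta)=\sum_j\phi_j(x)G_j(\theta)$, with bounded scalar functions $\phi_j$ and bounded symmetric-matrix-valued functions $G_j$.

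\begin{lem}\label{lem_gram}
Let $G$ be a bounded kernel with $G\succeq\kappa I$ for some $\kappa>0$. Then $G=\sum_iu_i(x)G^i(\theta)$ for finitely many bounded $u_i\ge0$ and bounded $G^i\succeq0$. Consequently, if the entries of a vector $w(\cdot,\theta)$ lie in a fixed finite-dimensional space, then the family $w^\top Gw$, indexed by $\theta$, is finitely SOS.
\end{lem}
\begin{proof}
Take a fine cubical grid and write $(\phi_j(x))_j$ as a convex combination of the vertices of a cube containing it. Only finitely many vertices $g^i$ occur. Each is close to some $(\phi_j(x))_j$, so $G^i(\theta):=\sum_jg^i_jG_j(\theta)\succeq0$ for all $\theta$. For the last claim, write $w^\top Gw=\sum_i\|\sqrt{u_i}\,(G^i)^{1/2}w\|^2$.
\end{proof}

\section{A family of convex functions}\label{sec_ex}

The variable $x$ will be a bivariate sextic $q$. The function $f_\eps$ adds the first coordinate of a ``center'' of $q$ to a smoothed measure of how negative $q$ becomes.

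\subsection{The domain}

The Motzkin polynomial $z_1^6+z_2^4+z_2^2-3z_1^2z_2^2$ is nonnegative and does not belong to $\Sigma$ \cite{Rez}. Fix $\delta>0$ so small that the positive polynomial
\[
q_0(z):=z_1^6+z_2^4+z_2^2-3z_1^2z_2^2+\delta(1+|z|^6)
\]
is still outside $\Sigma$. Its leading form is $H(z):=z_1^6+\delta|z|^6$. Let $\cQ\cong\R^{21}$ be the affine space of sextics with leading form $H$. For $a\in\R^2$, put $(\tau_aq)(z):=q(z-a)$. Define the affine map $\alpha:\cQ\to\R^2$ by
\[
\alpha_i(q):=-\frac{\text{coefficient of }z_i^5\text{ in }q}{6\cdot\text{coefficient of }z_i^6\text{ in }H}.
\]
Then $\alpha(\tau_aq)=\alpha(q)+a$. We call $q$ \emph{centered} if $\alpha(q)=0$. The polynomial $q_0$ is centered.

A \emph{pseudo-expectation} is a linear functional $L$ on polynomials of degree at most six in $w\in\R^2$ such that $L(1)=1$ and $L\ge0$ on $\Sigma$. Put
\[
q_L(z):=L(q_0(z-w)),\qquad D:=\{q_L\mid L\text{ is a pseudo-expectation}\}\subseteq\cQ .
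\]
The set $D$ is a translation-invariant shadow containing $q_0$, and $\alpha(q_L)=L(w)$.

Separate $q_0(-w)$ from $\Sigma$ by a linear functional, add a small multiple of a Gaussian expectation, normalize, and translate. This gives a pseudo-expectation $L_*$ that is positive on all nonzero squares, has $L_*(w)=0$, and is such that
\[
q_*:=q_{L_*}\quad\text{takes a negative value.}
\]

\begin{lem}\label{lem_far}
The set $D$ is closed. There is $\kappa_0>0$ such that $q-1-\kappa_0z_1^6\in\Sigma$ for all centered $q\in D$ outside a bounded set.
\end{lem}
\begin{proof}
First, $H+t\in\operatorname{int}\Sigma$ for every $t>0$. Indeed, let a linear functional $E$ be nonnegative on $\Sigma$, with $E(1)=E(H)=0$. Repeated use of the Cauchy--Schwarz inequality shows that $E$ vanishes in degree at most five. Since $H$ is a positive combination of the squares of all four cubic monomials, $E=0$.

Let $L$ be a pseudo-expectation with $L(w)=0$, and put $\rho:=L(H)^{1/6}$. Since $1+H\in\operatorname{int}\Sigma$, a bound on $\rho$ gives a bound on $L$. For the same reason, the pseudo-expectations $\hat L(g):=L(g(w/\rho))$ with $\rho>0$ are uniformly bounded. Hence, coefficientwise as $\rho\to\infty$,
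\begin{equation}\label{eq_scale}
\rho^{-6}q_L(\rho z)=\hat L(H(z-w))+O(1/\rho).
\end{equation}

For some $\kappa_1>0$, the binary form $(s-t)^6-s^6+6s^5t-\kappa_1t^6$ is nonnegative, and therefore a sum of squares. The form $H$ is a sum of sixth powers of linear forms, because $|z|^6$ is proportional to the rotational average of $z_1^6$. Thus
\[
H(z-w)-H(z)+\ang{\nabla H(z),w}-\kappa_1H(w)
\]
is a sum of squares of cubics in $(z,w)$. Applying $\hat L$ gives $\hat L(H(z-w))\in H+\kappa_1+\Sigma$.

Choose $\kappa_0>0$ with $H+\kappa_1-\kappa_0z_1^6\in\operatorname{int}\Sigma$. By \eqref{eq_scale}, $q_L-1-\kappa_0z_1^6\in\Sigma$ for all large $\rho$, which proves the second claim. Moreover, $q_L(0)\to\infty$ as $\rho\to\infty$. Together with $\alpha(q_L)=L(w)$, this shows that $L\mapsto q_L$ is proper on the set of all pseudo-expectations. Hence $D$ is closed.
\end{proof}

Fix a closed ball $\cC$ in the space of centered polynomials that contains $q_0$, $q_*$ and the bounded set in Lemma~\ref{lem_far}. Put $\cU:=\{\tau_ac\mid a\in\R^2,\ c\in\cC\}$.

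\subsection{The objective function}

For a polynomial $\Psi$ on $\cQ$, we write $\ell_{q'}(q):=\Psi(q')+\ang{\nabla\Psi(q'),q-q'}$.

\begin{lem}\label{lem_psi}
There are a translation-invariant polynomial $\Psi$ on $\cQ$ and $\kappa>0$ with the following properties.
\begin{enumerate}
\item[(a)] $\Psi(q_0)<0<\Psi(q_*)$.
\item[(b)] For $c'\in\cC$ and $q\in\cQ$, we have $-\ell_{c'}(q)=L_{c'}(q-1)+\gamma_{c'}$. Here $\gamma_{c'}\ge0$, and the $L_{c'}$ are uniformly bounded linear functionals with $L_{c'}(g^2)\ge\kappa\|g\|^2$ whenever $\deg g\le3$.
\item[(c)] For $d\in\R^2$ and $c,c'\in\cC$,
\[
s(d,c,c'):=\Psi(\tau_dc)-\ell_{c'}(\tau_dc)\ge\kappa\,(|d|^2+\|c-c'\|^2).
\]
As a polynomial in $d$, the function $s$ has leading form $L_{c'}(1)H(d)$.
\end{enumerate}
\end{lem}
\begin{proof}
For $\beta\ge2$, consider $\Phi(q):=\int_{\R^2}e^{-\beta q(z)}dz-1$. This function is smooth and translation invariant, and its Hessian is positive definite. It satisfies (a) for large $\beta$. Its tangent functions have the form in (b), with
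\[
L_{c'}(g)=\beta\int ge^{-\beta c'}dz,\qquad
\gamma_{c'}=1-\int(1+\beta(c'-1))e^{-\beta c'}dz .
\]
The last integrand is nonpositive where $c'\le1/2$. Elsewhere it is at most $\beta c'e^{-\beta c'}$, and there $c'$ exceeds a fixed positive multiple of $1+|z|^6$. Hence $\gamma_{c'}\ge0$ on $\cC$ for large $\beta$. Fix such a $\beta$.

Put $\Psi(q):=P(\tau_{-\alpha(q)}q)$, where $P$ is a polynomial on the space of centered sextics. By choosing $P$ to approximate $\Phi$, we can make $\Psi-\Phi$ arbitrarily small in the $C^2$ norm on any given compact set. Property (a) persists. So does (b), since a small affine function on $\cQ$ equals $L'(q-1)$ for a small linear functional $L'$.

The leading form in (c) follows from (b). The other coefficients of $s$ are bounded uniformly over all sufficiently good approximations. Thus the inequality in (c) holds for $|d|\ge R_1$, with $R_1$ independent of the approximation. Now choose the approximation so good that $\Psi$ is strongly convex on the convex hull of $\{\tau_dc\mid|d|\le R_1,\ c\in\cC\}$. On this compact set, $q\mapsto(\alpha(q),\tau_{-\alpha(q)}q)$ is Lipschitz. This gives (c) for $|d|\le R_1$.
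\end{proof}

For $\eps>0$, we define
\begin{equation}\label{eq_f}
\psi(q):=\max\Big\{0,\ \sup_{q'\in\cU}\ell_{q'}(q)\Big\},\qquad
f_\eps(q):=\begin{cases}\alpha_1(q)+\eps\psi(q)&(q\in D),\\+\infty&(q\notin D).\end{cases}
\end{equation}
If $q'=\tau_{a'}c'$, then $\ell_{q'}(q)=\ell_{c'}(\tau_{-a'}q)$. This is a polynomial in $a'$ with leading form $-L_{c'}(1)H(a')$, so $\psi$ is finite on $\cQ$. Hence $\psi$ is convex, continuous, semialgebraic and translation invariant. By Lemma~\ref{lem_psi}(c), $\psi=\max\{0,\Psi\}$ on $\cU$.

For $q\in D\setminus\cU$, Lemma~\ref{lem_far} gives $q=1+\kappa_0(z_1-\alpha_1(q))^6+\sigma_q$ with $\sigma_q\in\Sigma$. Therefore
\begin{equation}\label{eq_out}
-\ell_{q'}(q)=L_{c'}(\tau_{-a'}\sigma_q)+\kappa_0L_{c'}((z_1-d_1)^6)+\gamma_{c'},\qquad d_1:=\alpha_1(q)-a_1' .
\end{equation}
Each term on the right, indexed by $q'\in\cU$, is finitely SOS on $D\setminus\cU$. For the first term, let $W$ be spanned by the entries of a square root of a Gram matrix of $\sigma_q$. In particular, $\psi=0$ on $D\setminus\cU$, and so $\psi$ is bounded on $D$.

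The function $f_\eps$ is thus closed, convex and semialgebraic, and
\begin{equation}\label{eq_values}
f_\eps(\tau_aq)=f_\eps(q)+a_1,\qquad f_\eps(q_0)=0,\qquad f_\eps(q_*)=\eps\Psi(q_*)>0 .
\end{equation}

\section{Formulations with globally optimal KKT points}\label{sec_yes}

The tangent inequalities of $\Psi$ have a finite certificate once enough curvature is added in the single direction $\alpha_1$. The extra variable $t$ below lets us use one statement for both theorems of this section.

\begin{lem}\label{lem_key}
Fix $R\ge0$ and put $\mathcal P:=\cC\times[-R,R]$. For $a,a'\in\R^2$ and $p=(c,t),\,p'=(c',t')\in\mathcal P$, write
\[
d:=a-a',\qquad v:=p-p',\qquad F(d,p,p'):=s(d+(t-t',0),c,c').
\]
There are $\Lambda,\kappa'>0$ such that the family
\[
F+\Lambda d_1^2-\kappa'(\|v\|^2+d_1^2+d_1^4),
\]
indexed by $(a',p')$, is finitely SOS in $(a,p)\in\R^2\times\mathcal P$.
\end{lem}
\begin{proof}
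We claim that, for each $(p_0,p_0')\in\mathcal P^2$ and all large $\Lambda$,
\begin{equation}\label{eq_gram}
F+\Lambda d_1^2=w^\top G(p,p')w,\qquad G(p_0,p_0')\succ0,
\end{equation}
where $G$ is a polynomial matrix and $w$ is a vector of polynomials in $(v,d)$ specified below.

Suppose first that $p_0\ne p_0'$. Let $w$ consist of the monomials in $d$ of degree at most three, and put $F_0:=F(\cdot,p_0,p_0')$. By Lemma~\ref{lem_psi}(c), the restriction of $F_0$ to $d_1=0$ is a positive univariate sextic. It therefore has a positive definite Gram matrix with respect to $1,d_2,d_2^2,d_2^3$.

Suppose next that $p_0=p_0'$. Being a Taylor remainder, $F$ has no constant or linear term in $(v,d)$, for any $p'$. At $p'=p_0$, its quadratic part is positive definite on the hyperplane $d_1=0$. Replace $a_2$ by $a_2+\ang{g,p}$ and $a_2'$ by $a_2'+\ang{g,p'}$, with a fixed vector $g$ chosen so that this quadratic part has no terms $v_id_2$. Let $w$ consist of the entries of $v$ and the monomials in $d$ of degrees one, two and three.

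Write each term of $F$ as a product of two entries of $w$ and a coefficient depending on $(p,p')$. In terms of degree at least two in $d$, put all factors $v_i$ into the coefficient. Evaluating the coefficients at $(p_0,p_0)$ leaves a polynomial
\[
F_0(v,d)=v^\top Sv+d_1\ang{g',v}+F(d,p_0,p_0),\qquad S\succ0 .
\]
On $d_1=0$, it equals $v^\top Sv$ plus $d_2^2$ times a positive quartic in $d_2$. This restriction has a positive definite Gram matrix with respect to $v,d_2,d_2^2,d_2^3$.

In both cases, \eqref{eq_gram} follows if $F_0+\Lambda d_1^2$ has a positive definite Gram matrix with respect to $w$. This means that $E(F_0+\Lambda d_1^2)>0$ for every nonzero linear functional $E$ on the span of the products $w_iw_j$ with $E(ww^\top)\succeq0$. By compactness, this holds for large $\Lambda$ provided that $E(F_0)>0$ for all such $E$ with $E(d_1^2)=0$.

Let $E(d_1^2)=0$. By the Cauchy--Schwarz inequality, $E(d_1w_i)=0$ for all $i$. In particular, $E(d_1^4)=E(d_1^2d_2^2)=0$. A second application shows that $E$ vanishes on all terms of $F_0$ of degree at most five that are divisible by $d_1$. Hence
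\[
E(F_0)=E(F_0|_{d_1=0})+L_{c_0'}(1)\,E(H(d)-H(0,d_2)).
\]
The polynomial $H(d)-H(0,d_2)$ is a positive combination of the squares of $d_1^3$, $d_1^2d_2$ and $d_1d_2^2$. Thus $E(F_0)\le0$ would force the whole diagonal of $E(ww^\top)$ to vanish, that is, $E=0$. This proves the claim.

In both cases, $\|v\|^2+d_1^2+d_1^4$ also has a polynomial Gram matrix with respect to $w$. After subtracting a small multiple of it, $G$ remains uniformly positive definite near $(p_0,p_0')$. Cover $\mathcal P^2$ by finitely many such neighborhoods, and take the largest $\Lambda$ and the smallest $\kappa'$. Partition $\mathcal P$ into finitely many sets so small that the product of any two lies in one neighborhood. Lemma~\ref{lem_gram}, applied to each product, completes the proof.
\end{proof}

\begin{thm}\label{thm_gevp}
For all sufficiently small $\eps>0$, there is a shadow $\cK\subseteq\cQ\times\R^3$, contained in $\{m_2\ge m_1^2\}$, such that
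\begin{equation}\label{eq_pencil}
f_\eps(q)=\inf\left\{y\ \middle|\ (q,m)\in\cK,\ \
y\begin{pmatrix}1&m_1\\m_1&m_2+1\end{pmatrix}\succeq
\begin{pmatrix}m_1&m_2\\m_2&m_3+m_1\end{pmatrix}\right\}.
\end{equation}
The infimum is attained for $q\in D$. In particular, $f_\eps$ has a GEVP formulation of order two.
\end{thm}
\begin{proof}
Write the matrix inequality as $yM\succeq K$, and put
\[
X:=\{(q,Y,Y^2,Y^3)\mid q\in D,\ Y=f_\eps(q)\}.
\]
On $X$ we have $K=YM$. For $m\in\R^3$, let $E_m$ be the linear functional on cubic polynomials in $Y$ with $E_m(1)=1$ and $E_m(Y^k)=m_k$.

Take $\Lambda$ and $\kappa'$ from Lemma~\ref{lem_key} with $R=0$, and assume $\theta:=\Lambda\eps\le1$. Evaluating $yM-K\succeq0$ on the vector $(1-\theta y,\theta)$ gives
\begin{equation}\label{eq_cubic}
E_m(\Delta+\mu_2\Delta^2+\mu_3\Delta^3)\le0,\qquad
\Delta:=Y-y,\quad\mu_2:=\frac{2\theta}{1+\theta^2},\quad\mu_3:=\frac{\theta^2}{1+\theta^2}.
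\end{equation}
Note that $\Lambda\le\mu_2/\eps\le2\Lambda$ and $\mu_3/\eps\le\Lambda^2\eps$.

For $q'=\tau_{a'}c'\in D\cap\cU$ with $\Psi(q')>0$, take $y=f_\eps(q')$ and consider the affine function
\[
g_{q'}(q,m):=y-\alpha_1(q)-\eps\ell_{q'}(q)+E_m(\Delta+\mu_2\Delta^2+\mu_3\Delta^3).
\]
On $X$, it satisfies
\begin{equation}\label{eq_g}
g_{q'}/\eps=\psi(q)-\ell_{q'}(q)+(\mu_2/\eps)\Delta^2+(\mu_3/\eps)\Delta^3 .
\end{equation}
We show that this family is finitely SOS on $X$ when $\eps$ is small.

First let $q=\tau_ac\in D\cap\cU$. Put $d:=a-a'$ and $\chi:=\psi(q)-\Psi(q)$, which is nonnegative and bounded. Then $\psi(q)-\ell_{q'}(q)=s(d,c,c')+\chi$ and
\[
\Delta=d_1+\eps\eta,\qquad\eta:=\Psi(c)-\Psi(c')+\chi .
\]
Subtract from \eqref{eq_g} the family in Lemma~\ref{lem_key} and the square $(\mu_2/\eps-\Lambda)d_1^2$. The remainder is
\[
\kappa'(\|c-c'\|^2+d_1^2+d_1^4)+\chi+\mu_2\,\eta\,(2d_1+\eps\eta)+(\mu_3/\eps)\,\Delta\cdot\Delta^2 .
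\]
Each of $\eta$, $\Delta$ and $\Delta^2$ is a linear combination of the entries of $w:=(c-c',d_1,d_1^2,\sqrt\chi)$, with coefficients that are polynomials in the bounded quantities $c,c',\sqrt\chi,\eps$. The remainder is therefore $w^\top Gw$ for a bounded kernel $G=\mathrm{diag}(\kappa'I,1)+O(\eps)$. Lemma~\ref{lem_gram} applies for small $\eps$.

Next let $q\in D\setminus\cU$. Then $\psi(q)=0$, $d_1=Y-a_1'$ and $\Delta=d_1-\eps\Psi(c')$. By \eqref{eq_out}, it suffices to treat
\[
\kappa_0L_{c'}((z_1-d_1)^6)+(\mu_3/\eps)\Delta^3 .
\]
The first term is at least $\kappa_0\kappa(1+d_1^6)$. For small $\eps$, uniformly in $q'$, the sum is thus a nonnegative sextic in $Y$. It is a sum of squares of cubics in $Y$.

Lemma~\ref{lem_sos}(b) now gives a shadow containing $X$ on which all $g_{q'}$ are nonnegative. Let $\cK$ be its intersection with $\{q\in D,\ m_1\ge\alpha_1(q),\ m_2\ge m_1^2\}$. Then $M\succ0$ on $\cK$. Since $X\subseteq\cK$, the value $y=f_\eps(q)$ is feasible in \eqref{eq_pencil} for every $q\in D$.

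Conversely, let $(q,m,y)$ be feasible, and suppose $f_\eps(q)>y$. The upper left entry of the pencil gives $\alpha_1(q)\le m_1\le y$. By \eqref{eq_values}, there is $q^\circ\in D$ with $f_\eps(q^\circ)<y$. By continuity, $f_\eps(q')=y$ for some $q'$ strictly between $q^\circ$ and $q$. Since $\alpha_1(q^\circ)<y$, we have $\alpha_1(q')<y$. Hence $\psi(q')>0$, so $q'\in\cU$ and $\Psi(q')>0$.

The affine minorant $\alpha_1+\eps\ell_{q'}$ of $f_\eps$ is less than $y$ at $q^\circ$ and equals $y$ at $q'$. It therefore exceeds $y$ at $q$. This contradicts $g_{q'}(q,m)\ge0$ and \eqref{eq_cubic}.
\end{proof}

\begin{rmk}
The pencil in \eqref{eq_pencil} is a positive definite variant of the moment pencil used by Lasserre \cite{Las11} to bound the support of a measure. Here it supplies the term $\mu_2\Delta^2$ in \eqref{eq_cubic} with the same coefficient at every level. Rescaling the objective by $h$ gives the coefficient $h''(y)/(2h'(y))$ instead, which tends to zero at infinity if $h$ is semialgebraic. This is the idea behind Theorem~\ref{thm_no}(a).
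\end{rmk}

If monotonicity is dropped, no restriction on $\eps$ is needed.

\begin{thm}\label{thm_kkt}
For every $\eps>0$, all sublevel sets of $f_\eps$ are affine images of one shadow, and $f_\eps$ has a formulation in which every KKT point is globally optimal. The latter property persists when any constraint $C(q)\succeq0$ with $C$ differentiable and matrix concave is appended.
\end{thm}
\begin{proof}
Fix $R\ge\eps\sup_D\psi$ and put $D_R:=\{q\in D\mid|\alpha_1(q)|\le R\}$. The family $\psi-\ell_{q'}$, indexed by $q'\in D_R\cap\cU$, is finitely SOS on $D_R$. On $D_R\setminus\cU$, this follows from \eqref{eq_out}. On $D_R\cap\cU$, use Lemma~\ref{lem_key} with $a_1=a_1'=0$ and add the single nonnegative function $\psi-\Psi$.

Apply Lemma~\ref{lem_sos}(b) to the graph of $\psi$ over $D_R$. Intersect the resulting shadow with $D_R\times[0,\infty)$ and add the upward ray. Taking $q'=q$ when $q\in\cU$ shows that we obtain exactly the epigraph of $\psi$ over $D_R$. Consequently, the closed convex set
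\[
S:=\{f_\eps\le0\}=\{q\in D_R\mid\alpha_1(q)+\eps\psi(q)\le0\}\cup\{q\in D\mid\alpha_1(q)\le-R\}
\]
is a union of two shadows. By Lemma~\ref{lem_sos}(a), the affine functions that are nonnegative on $S$ are finitely SOS on each of the two, and hence on $S$. By Lemma~\ref{lem_sos}(b), $S$ is a shadow, say $S=\{q\mid\exists u,\ A_0(q,u)\succeq0\}$.

By \eqref{eq_values}, $\{f_\eps\le y\}=\tau_{(y,0)}S$. Thus $A(q,u,y):=A_0(\tau_{(-y,0)}q,u)$, with no constraint $B$, gives a formulation of $f_\eps$.

Append $C(q)\succeq0$, and let $(\bar q,\bar u,\bar y)$ be a KKT point with multipliers $Z,Z'\succeq0$. By stationarity in $u$, the function $g(q,y):=\ang{Z,A(q,u,y)}$ does not depend on $u$. It is nonnegative on the convex epigraph of $f_\eps$ and vanishes at $(\bar q,\bar y)$. Put $k(q):=\ang{Z',C(q)}$. The remaining stationarity conditions say that $\nabla g(\bar q,\bar y)=(-\nabla k(\bar q),1)$. For every feasible $(q,u,y)$, the derivative of $g$ at $(\bar q,\bar y)$ toward $(q,y)$ is nonnegative. Hence
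\[
y-\bar y\ge\ang{\nabla k(\bar q),q-\bar q}\ge k(q)-k(\bar q)\ge0,
\]
by concavity of $k$ and complementarity.
\end{proof}

\section{Nonexistence of convex and monotone formulations}\label{sec_no}

We adapt Scheiderer's idea of examining a certificate at a point where it is smooth \cite{SchShadows}; see also \cite{FGPST}. As in \cite{BKT}, we work with feasible points rather than certificates. Our point moves to infinity, where both the rescaling of the objective and the denominator of a ratio lose their effect.

We use Puiseux's theorem with parameters \cite{Paw} in the following form. Suppose finitely many semialgebraic functions $G(b,\rho)$ are defined for $b$ in an open set and all large $\rho$. Then there are integers $k,l\ge1$ such that, for $b_0$ outside a nowhere dense semialgebraic set, each function $t^kG(b,t^{-l})$ extends analytically to a neighborhood of $(b_0,0)$.

\begin{lem}\label{lem_signed}
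There is $R_*>0$, depending only on $L_*$, with the following property. Let finitely many semialgebraic functions $F_i(a,\rho)$ be defined for $|a|<\rho$ and all large $\rho$. Then there are $b\in\R^2$ with $|b|<1$, finitely many $d^j\in\R^2$, and $\lambda_j\in\R$ such that the following hold with $a^j:=\rho b+d^j$.
\begin{enumerate}
\item[(a)] $\sum_j\lambda_j=1$, $\sum_j\lambda_jd^j=0$, and $\sum_j\lambda_j\tau_{a^j}q_0=\tau_{\rho b}q_*$.
\item[(b)] On every bounded set of $d$, the function $F_i(\rho b+d,\rho)$ is analytic for large $\rho$. If $F_i$ is positive, then $F_i(\rho b+d,\rho)/F_i(\rho b,\rho)\to1$ uniformly on this set as $\rho\to\infty$.
\item[(c)] Let $o_j(\rho)\to0$. For all large $\rho$, every $F$ in the span of the $F_i(\cdot,\rho)$ satisfies
\[
\sum_j\lambda_jF(a^j)^2\ge0,\qquad\sum_j\lambda_j(R_*-d_1^j+o_j(\rho))F(a^j)^2\ge0 .
\]
\end{enumerate}
\end{lem}
\begin{proof}
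Choose $R_*$ so that $L_*((R_*-w_1)g^2)>0$ for all nonzero $g$ of degree at most two. We extend $L_*$ one degree at a time, keeping both quadratic forms
\begin{equation}\label{eq_forms}
g\mapsto L_*(g^2),\qquad g\mapsto L_*((R_*-w_1)g^2)
\end{equation}
positive definite. On homogeneous polynomials of the next degree, define $L_*$ as a large multiple of integration over the half-disc $\{|w|\le1,\ w_1\le0\}$. In even degree this affects only the top diagonal block of the first form, and in odd degree only that of the second. The contribution to that block is positive definite. A Schur complement shows that a large enough multiple works.

Apply Puiseux's theorem to $F_i(\rho b,\rho)$, with $t=\rho^{-1/l}$. Choose $b$ so that the leading coefficient in $t$ of each germ that is not identically zero does not vanish at $b$. This gives (b).

Take a basis $G_1,\dots,G_n$ of the span of these germs over the field of convergent Laurent series in $t$, consisting of germs analytic at $(b,0)$. We may assume that the functions $G_i(\cdot,0)$ are linearly independent over $\R$. Indeed, some $n\times n$ minor of their Taylor coefficients in the first variable is a nonzero power series in $t$. If a nontrivial real combination of the $G_i$ vanishes at $t=0$, we can replace one $G_i$ by this combination divided by $t$. This lowers the order of the minor, so the process terminates.

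Choose $N\ge3$ such that the Taylor polynomials of degree $N$ of the $G_i(\cdot,0)$ at $b$ are linearly independent. This remains true uniformly for small $t$. Near $\rho b$, every $F$ in (c) has the form $F(\rho b+d)=\sum_i\nu_iG_i(b+d/\rho,t)$. Its Taylor polynomial $g$ of degree $N$ in $d$ has norm at least a fixed positive multiple of $\|\nu\|\rho^{-N}$. For bounded $d$, the remainder is $O(\|\nu\|\rho^{-N-1})$. Hence, uniformly in $F$,
\begin{equation}\label{eq_taylor}
F(\rho b+d)=g(d)+O(\|g\|/\rho).
\end{equation}

Point evaluations span the dual of the space of polynomials of degree at most $2N+1$. We can therefore choose $d^j$ and $\lambda_j$ with $L_*(g)=\sum_j\lambda_jg(d^j)$ on this space. This gives (a). By \eqref{eq_taylor}, the sums in (c) differ from the positive definite forms \eqref{eq_forms} by $o(1)\|g\|^2$, which proves (c).
\end{proof}

Let $f_\eps^T$ equal $f_\eps$ on the ball $\|q\|\le T$ and $+\infty$ elsewhere. A \emph{rescaling} of a function $f$ is a function $h\circ f$, where $h$ is real-valued and strictly increasing on the finite values of $f$, and $h(+\infty)=+\infty$.

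\begin{thm}\label{thm_no}\
\begin{enumerate}
\item[(a)] For every $\eps>0$, no rescaling of $f_\eps$ has a GEVP formulation of order one. In particular, none has a linear SDP formulation.
\item[(b)] For $\eps>(R_*+1)/\Psi(q_*)$, no rescaling of $f_\eps$ has a monotone formulation.
\end{enumerate}
More strongly, in either case and for every $r$, no rescaling of $f_\eps^T$ has such a formulation of size at most $r$ when $T$ is sufficiently large.
\end{thm}
\begin{proof}
Since $\|q\|\le T$ is an LMI of fixed order, it suffices to prove the last statement. Suppose it fails for some $r$.

A function $\varphi$ is a rescaling of $f_\eps^T$ exactly when it is finite on the domain of $f_\eps^T$, equals $+\infty$ elsewhere, and orders the points of that domain in the same way. This is a semialgebraic condition on $T$ and the coefficients of a formulation of size at most $r$. So are the two types of formulation. Such formulations therefore exist for all large $T$ and can be chosen semialgebraically in $T$.

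Put $T=\rho^7$. For large $\rho$, the ball contains $\tau_aq_0$ and $\tau_aq_*$ whenever $|a|\le2\rho$. The rescaling $h=h_\rho$ satisfies $h(t)=\varphi(\tau_{(t,0)}q_0)$ for $|t|\le2\rho$, so it is semialgebraic in $(t,\rho)$. We suppress the dependence on $\rho$.

In case (a), fix $0<\eta<\eta'<\eps\Psi(q_*)$. In case (b), put $\eta=1$. For $|a|<\rho$, we have $\varphi(\tau_aq_0)=h(a_1)<h(a_1+\eta)$. By monotonicity, we can choose $\xi(a)=(\tau_aq_0,u(a))$ semialgebraically so that
\[
B(\xi(a))\succeq0,\qquad A(\xi(a),y)\succeq0\quad\text{for all }y\ge h(a_1+\eta).
\]

A univariate polynomial matrix that is positive semidefinite on $\R$ factors as $VV^\top$ with a polynomial matrix $V$ \cite{CLR}. The degree and dimensions of $V$ are bounded in terms of the degree and order of the matrix. Substitute $y=h(a_1+\eta)+t^2$, factor, and average over $\pm t$. This gives
\begin{equation}\label{eq_half}
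A(\xi(a),y)=V_0(a,y)V_0(a,y)^\top+(y-h(a_1+\eta))V_1(a,y)V_1(a,y)^\top,
\end{equation}
where $V_0$ and $V_1$ are polynomials in $y$ whose coefficients can be chosen semialgebraically.

Apply Lemma~\ref{lem_signed} to these coefficients, the entries of $B(\xi(a))^{1/2}$, the functions $h(a_1)$ and $h'(a_1)$, and, in case (a), the positive function $M(\xi(a))$. Here $h'$ is set to $1$ at the finitely many points where $h$ does not have a positive derivative. By part (b) of the lemma, for fixed $t,t'$,
\begin{equation}\label{eq_h}
h(\rho b_1+t)-h(\rho b_1+t')=h'(\rho b_1)(t-t'+o(1)).
\end{equation}
Put $\bar\xi:=\sum_j\lambda_j\xi(a^j)$. Its first component is $\tau_{\rho b}q_*$. Since $B$ is affine, part (c) gives $B(\bar\xi)\succeq0$ for large $\rho$.

In case (a), take $y=h(\rho b_1+\eta')$. We have $A(\xi(a),h(a_1+\eta))\ge0$, and we include the square root of this scalar function among the $F_i$ as well. Part (c) then gives the inequality in
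\begin{align*}
A(\bar\xi,y)&\ge\sum_j\lambda_j\big(y-h(a_1^j+\eta)\big)M(\xi(a^j))\\
&=h'(\rho b_1)M(\xi(\rho b))\Big(\sum_j\lambda_j(\eta'-\eta-d_1^j)+o(1)\Big),
\end{align*}
and the equality follows from part (b) and \eqref{eq_h}. The last sum equals $\eta'-\eta>0$. Thus $(\bar\xi,y)$ is feasible for large $\rho$, so $f_\eps(\tau_{\rho b}q_*)\le\rho b_1+\eta'$. This contradicts \eqref{eq_values}.

In case (b), take $y=h(\rho b_1+R_*+1)$. By \eqref{eq_h},
\[
y-h(a_1^j+1)=h'(\rho b_1)(R_*-d_1^j+o(1)).
\]
The entries of $V_0(\cdot,y)$ and $V_1(\cdot,y)$ lie in the span of the $F_i$. Hence \eqref{eq_half} and part (c) give $A(\bar\xi,y)\succeq0$ for large $\rho$. By \eqref{eq_values}, this implies $\eps\Psi(q_*)\le R_*+1$, a contradiction.
\end{proof}

\begin{rmk}\label{rmk_compact}
Each $f_\eps^T$ is a convex function with compact domain. It has a linear SDP formulation, because the epigraph of $\psi$ over $D_R$ is a shadow for all large $R$ (see the proof of Theorem~\ref{thm_kkt}). By Theorem~\ref{thm_no}, the size of any such formulation tends to infinity with $T$, even if the rescaling may depend on $T$. For small $\eps$, in contrast, adding $\|q\|\le T$ to \eqref{eq_pencil} gives a GEVP whose size does not depend on $T$. For large $\eps$, the same gap separates monotone formulations from the formulation of Theorem~\ref{thm_kkt}.
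\end{rmk}

\section{Relation to pseudoconvexity}\label{sec_rel}

By Theorems~\ref{thm_kkt} and~\ref{thm_no}(b), semidefinite representations of the sublevel sets do not always combine into a GEVP. We now show that, for a large class of functions, they do combine away from exceptional levels.

\begin{asm}\label{asm_q}
The function $f:\R^m\to\R$ is semialgebraic and locally Lipschitz, and its sublevel sets $S_y:=\{f\le y\}$ are bounded and convex.
\end{asm}

This covers every coercive, locally Lipschitz, semialgebraic pseudoconvex function. For $J=[y_0,y_1]$, let $f_J$ equal $\max\{f,y_0\}$ on $S_{y_1}$ and $+\infty$ elsewhere.

The next lemma is a weak form of equisingularity; see \cite{PP} for much stronger results. We derive it from the preparation theorem \cite{Par,LR}, which states the following. The domain of a globally subanalytic function $F(x,t)$, with $t\in\R$, splits into finitely many cells. Each is a graph $t=\xi(x)$ or a band $\xi_1(x)<t<\xi_2(x)$. On each band,
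\begin{equation}\label{eq_prep}
F=a(x)\,|t-\vartheta(x)|^{e}\,U\big(b(x),\ c_1(x)|t-\vartheta(x)|^{1/l},\ c_2(x)|t-\vartheta(x)|^{-1/l}\big).
\end{equation}
Here $a,b,c_1,c_2,\vartheta$ are globally subanalytic, $b$ is vector-valued, $e\in\mathbb Q$, $l\in\mathbb N$, and $t-\vartheta(x)$ has constant nonzero sign. The argument of $U$ has bounded range, and $U$ is analytic and nonvanishing near the closure of that range.

\begin{lem}\label{lem_sections}
Let $Z\subseteq\R\times\R^n$ be semialgebraic, with bounded fibers over $\R$. There is a finite set $E$ with the following property. For every compact interval $J$ disjoint from $E$, each point of $Z$ over $J$ lies on the graph of a $C^2$ map $J\to\R^n$ contained in $Z$, and these maps are uniformly bounded in the $C^2$ norm.
\end{lem}
\begin{proof}
We prove the following statement by induction on $n$, for globally subanalytic $Z$ with bounded fibers. Given finitely many globally subanalytic functions $F$ on $Z$, there are $E$ and graphs through all points, as above, along which each $F$ is $C^2$ and satisfies
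\begin{equation}\label{eq_log}
|F'|+|F''|\le C_J|F|,
\end{equation}
with $C_J$ independent of the graph. Applying this to the coordinate functions proves the lemma, since the supremum of the norm on a fiber is continuous outside finitely many levels.

For $n=0$, each $F$ is piecewise analytic, and on each piece it is either zero or nowhere zero. For the induction step, take a common refinement of the cell decompositions \eqref{eq_prep} of the given functions. On a graph, apply the induction hypothesis to $F(x,\xi(x))$.

On a band, apply it to the functions $a,b,c_1,c_2,|\xi_1-\vartheta|,|\xi_2-\vartheta|$ belonging to each $F$. Lift a curve in the base by $t=(1-\lambda)\xi_1+\lambda\xi_2$, with the constant $\lambda\in(0,1)$ chosen so that the lift passes through the given point. Then $|t-\vartheta|$ is a convex combination of two nonnegative functions satisfying \eqref{eq_log}, so it satisfies \eqref{eq_log}. Up to a change of constant, this inequality is preserved by products and by powers of positive functions. The argument of $U$ therefore has bounded first and second derivatives. Since $|U|$ is bounded away from zero, $F$ satisfies \eqref{eq_log}.
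\end{proof}

\begin{thm}\label{thm_char}
Under Assumption~\ref{asm_q}, there is a countable set $E$ such that the following are equivalent for every $y>\min f$ outside $E$.
\begin{enumerate}
\item[(a)] $S_y$ is a shadow.
\item[(b)] $f_J$ has a formulation for some compact interval $J$ with $y$ in its interior.
\item[(c)] For some such $J$, the function $f_J$ has a GEVP formulation with a diagonal pencil.
\end{enumerate}
If the sets $S_y$ are shadows of bounded size, then $E$ can be taken finite, and $f_J$ has a GEVP formulation for every compact interval $J\subseteq(\min f,\infty)\setminus E$.
\end{thm}
\begin{proof}
Clearly (c) implies (b). Put into $E$ the finitely many $y$ for which $\{f=y\}$ has interior points. Under (b), the set of $x$ that are feasible at level $y$ is a shadow between $\{f<y\}$ and $S_y$. Its closure is $S_y$, and closures of shadows are shadows \cite{GN}. This gives (a).

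For the remaining claims, assume $f(0)=\min f=0$. Fix $r$, and let $Y_r$ be the semialgebraic set of $y>0$ for which $S_y$ is a shadow of size $r$. It suffices to find a finite set $E_r$, containing the boundary of $Y_r$, such that $f_J$ has a diagonal GEVP formulation for every compact interval $J=[y_0,y_1]\subseteq Y_r\setminus E_r$.

\emph{Step 1: a certificate up to second order.}
For $y\in Y_r$, the polar $S_y^\circ$ is compact. Lemma~\ref{lem_sos}(a) and semialgebraic choice give semialgebraic matrices with
\[
1-\ang{v,x}=\|R(v,y)Q(x,y)\|^2\qquad(v\in S_y^\circ,\ x\in S_y).
\]
We may assume that they are bounded for each $y$. Indeed, multiply $R$ on the right by the orthogonal projector onto the sum of the column spaces of the $Q(x,y)$. Finitely many $Q(x,y)$ span this sum and $1-\ang{v,x}$ is bounded, so the new $R$ is bounded. Then treat $Q$ in the same way.

Put $\xi(x,y):=(QQ^\top,x,1)$, and let $\Pi(y)$ be the orthogonal projector onto the span of $\{\xi(x,y)\mid x\in S_y\}$. Let $Z:=\{(y,v,R(v,y))\mid y\in Y_r,\ v\in S_y^\circ\}$. Choose $E_r$ so that, outside it, the bound on $Q$ is continuous, $\Pi$ is analytic, and Lemma~\ref{lem_sections} applies to $Z$. We use that lemma on an interval slightly larger than $J$.

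Let $X:=\{(x,y)\mid y\in J,\ x\in S_y\}$, and let $\Theta$ be the part of $Z$ over $J$. For $\theta=(y',v,R)\in\Theta$, let $(v(\cdot),R(\cdot))$ be the curve through $\theta$, and $(\dot v,\dot R)$ its derivative at $y'$. Put
\[
\Delta:=y-y',\qquad s:=1-\ang{v,x},\qquad k_0:=-\ang{\dot v,x}.
\]
The vector $\zeta(y):=(R(y)^\top R(y),v(y),-1)$ satisfies $\Pi(y)\zeta(y)=0$. Let $\tilde\zeta$ be the same expression with $R+\Delta\dot R$ and $v+\Delta\dot v$ in place of $R(y)$ and $v(y)$. Then
\[
s+\Delta k_0=\|(R+\Delta\dot R)Q(x,y)\|^2-\ang{\Pi(y)\tilde\zeta,\xi(x,y)} .
\]

Write $\Pi(y)=\Pi(y')+\Delta\Pi'(y')+(e_{ij})$. Since $\Pi\zeta=0$, the polynomial $(\Pi(y')+\Delta\Pi'(y'))\tilde\zeta$ in $\Delta$ has no constant or linear term. Hence
\[
\ang{\Pi(y)\tilde\zeta,\xi}=\Delta^2G_0+\sum_{i,j}e_{ij}G_{ij}
\]
with scalar bounded kernels $G_0$ and $G_{ij}$.

For large $C$, the functions $Cy^2\pm\Pi_{ij}(y)$ are convex on $J$. Their epigraphs are shadows, because every convex semialgebraic subset of $\R^2$ is a shadow \cite{SchCurves}. Applying Lemma~\ref{lem_sos}(a) to their tangent lines shows that $C\Delta^2\pm e_{ij}$ is finitely SOS. By Lemma~\ref{lem_gram}, so are $C-G_0$ and $C\pm G_{ij}$ for large $C$. Now use the identity
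\[
2(C^2\Delta^2-eG)=(C\Delta^2+e)(C-G)+(C\Delta^2-e)(C+G).
\]
It follows that $\sigma:=s+\Delta k_0+C_1\Delta^2$ is finitely SOS on $X$ for all large $C_1$.

\emph{Step 2: making the coefficient of $\Delta$ positive.}
Since $f$ is locally Lipschitz, there is $c\in(0,1]$ such that $(1+ct)S_y\subseteq S_{y+t}$ for $y\in J$ and $t\in[0,1]$. For small $t>0$, this inclusion and Taylor's theorem give
\[
ct/2\le1-\ang{v(y+t),x}\le s+(\Delta+t)k_0+C_2(\Delta^2+t^2),
\]
with $C_2$ independent of $t$. Fix $C_1\ge C_2$ and a small $t>0$ with $C_2t\le c/4$. Then
\begin{equation}\label{eq_pos}
k_0+\sigma/t\ge c/4\quad\text{on }X\times\Theta .
\end{equation}

For an integer $N\ge1$, put $\omega:=(y/y')^N$. The family $\omega\sigma$ is finitely SOS, and
\[
\omega\sigma=s+\Delta k,\qquad k:=\frac{\omega-1}{\Delta}\,\sigma+k_0+C_1\Delta .
\]
The quotient $(\omega-1)/\Delta=\sum_{i=0}^{N-1}y^i/(y')^{i+1}$ is nondecreasing in $y>0$, and $k$ is a bounded kernel. Fix $\eta\in(0,y_0)$ with $\eta\le t/2$ and $C_1\eta\le c/8$, and let $N$ be large.

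If $\Delta\ge-\eta$, then $(\omega-1)/\Delta\ge1/(2\eta)\ge1/t$, so \eqref{eq_pos} gives $k\ge c/8$. If $\Delta<-\eta$, then $(1+c\eta)x\in S_{y'}$, so $s\ge c\eta/2$. In this case $\omega\sigma\le c\eta/4$ for large $N$, and hence $k=(s-\omega\sigma)/|\Delta|\ge c\eta/(4y_1)$. Thus $k\ge2\kappa$ on $X\times\Theta$ for some $\kappa>0$.

\emph{Step 3: the formulation.}
Lemma~\ref{lem_gram} gives $k-\kappa=\sum_i\mu_i(\theta)u_i(x,y)$ with bounded nonnegative factors. For small $\kappa'\in(0,1]$, write
\[
k=\sum_i\mu_i(u_i+\kappa')+\Big(\kappa-\kappa'\sum_i\mu_i\Big)\cdot1 .
\]
After renaming, $k=\sum_i\mu_iu_i$ with $\mu_i\ge0$ and $u_i\ge\kappa'$. The affine functions
\[
g_\theta(x,u,w):=1-\ang{v,x}+\sum_i\mu_i(\theta)(w_i-y'u_i)
\]
equal $\omega\sigma$ at the points $(x,u(x,y),y\,u(x,y))$ with $(x,y)\in X$. By Lemma~\ref{lem_sos}(b), they are nonnegative on a shadow $\cK$ containing these points. Consider the diagonal GEVP with constraints
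\[
yu_i\ge w_i,\qquad y\ge y_0,\qquad u_i\ge\kappa',\qquad(x,u,w)\in\cK,\qquad x\in S_{y_1}.
\]
Every $(x,y)\in X$ extends to a feasible point. Conversely, let $(x,u,w,y)$ be feasible. If $y\in J$, the inequalities $g_\theta\ge0$ with $y'=y$ give $\ang{v,x}\le1$ for all $v\in S_y^\circ$, so $x\in S_y$. If $y>y_1$, then $x\in S_{y_1}\subseteq S_y$. The value function is therefore $f_J$.
\end{proof}

\begin{rmk}
For $m=2$, condition (a) always holds \cite{SchCurves}. Thus every bivariate function satisfying Assumption~\ref{asm_q} has a GEVP formulation near all but countably many levels above its minimum.
\end{rmk}

\section{Conclusion}\label{sec_conc}

Among formulations that are affine for fixed $y$ and polynomial in $y$, we compared linear-fractional SDPs, GEVPs, and problems in which every KKT point is globally optimal. The three classes have strictly increasing expressive power, even on convex functions and even up to rescaling of the objective. For functions satisfying Assumption~\ref{asm_q}, we also characterized the existence of a GEVP formulation near a nonexceptional level.

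Our lower bounds keep the variable $x$ fixed and do not cover arbitrary nonlinear changes of $x$. The size of the shadow in Theorem~\ref{thm_gevp} is not estimated, and Theorem~\ref{thm_no} gives no growth rate in $T$. We do not know whether a single function with compact domain gives the same separations, or whether pencils of order greater than two represent further convex functions.

\end{document}
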